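\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\hk}{\hat\kappa}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
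\newcommand{\bX}{\mathbb{X}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\pD}{\partial\mathcal{D}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Two Neumann Problems for Superparabolic Backward SPDEs:
Rigidity of the Boundary Condition and the Local Time of Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear superparabolic backward stochastic partial differential equations (BSPDEs) for a pair $(u,\psi)$ in a domain with compact smooth boundary. The coefficients are random, smooth in space and continuous in time. We ask which oblique boundary conditions $\gamma\cdot Du+\kappa\cdot\psi=g$ can be imposed. Even for $g=0$, an $L^2$ bound of $u$ by the data forces $\kappa$ to equal, at each boundary point, either zero or an explicit conormal value $\hk$. The converse holds if the noise is nowhere tangent to the boundary. Maximal $L^2$-regularity holds if and only if $\kappa\equiv0$, and stability under $L^2$ perturbations of $g$ holds if and only if $\kappa\equiv\hk$. If $\kappa$ is bounded away from both values, no finite number of derivatives and moments of the data controls the solution. We also prove a probabilistic counterpart. Where the noise is not tangent, the local time of the associated reflected diffusion is carried by an explicit Lebesgue null set of times, determined by the Wiener process of the BSPDE alone. The value $\hk$ corresponds to the factor $2$ in Pitman's transformation.
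\end{abstract}

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\bar\sF,(\bar\sF_t)_{t\in[0,T]},\bP)$ that satisfies the usual conditions and carries a Wiener process $(W,B)$ with values in $\bR^d\times\bR^m$. We write $(\sF_t)$ for the augmented filtration of $W$ alone and $\sP$ for its predictable $\sigma$-algebra. Let $\cD\subset\bR^n$ be a domain whose boundary is nonempty, compact and smooth, for instance a bounded smooth domain or a half-line. Let $\nu$ be the inward unit normal, and let $\gamma\in C_c^\infty(\bar\cD;\bR^n)$ be a nonrandom vector field with $\gamma\cdot\nu=1$ on $\pD$.

In a target zone model \cite{Krugman}, a factor process is kept in $\bar\cD$ by interventions at the boundary:
\begin{equation}\label{RSDE}
\left\{
\begin{aligned}
&dy_t=\beta_t(y_t)\,dt+\sigma_t(y_t)\,dW_t+\bar\sigma_t(y_t)\,dB_t+\gamma(y_t)\,dL_t,\qquad y_t\in\bar\cD,\\
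&L\text{ is continuous and nondecreasing},\quad L_0=0,\quad \int_0^T1_{\cD}(y_t)\,dL_t=0.
\end{aligned}\right.
\end{equation}
When the coefficients and the costs are $(\sF_t)$-adapted, dynamic programming leads to BSPDEs \cite{Peng}. Put
\[
\alpha=\tfrac12(\sigma\sigma^\top+\bar\sigma\bar\sigma^\top),\qquad
\cL u=\alpha^{ij}D_{ij}u+\beta^iD_iu,\qquad \cM\psi=\sigma^{il}D_i\psi^l,
\]
with summation over repeated indices. The subject of this paper is the linear problem
\begin{equation}\label{BSPDE}
\left\{
\begin{aligned}
-du_t&=(\cL u_t+\cM\psi_t+f_t)\,dt-\psi_t\,dW_t&&\text{in }\cD,\\
\gamma\cdot Du_t+\kappa_t\cdot\psi_t&=g_t&&\text{on }\pD,\\
u_T&=G&&\text{in }\cD,
\end{aligned}\right.
\end{equation}
where $\kappa$ is an $\bR^d$-valued random field. Equation \eqref{RSDE} corresponds to $\kappa=0$. A general $\kappa$ arises formally when the interventions also move the process on which the costs depend, so that $W$ is replaced by
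\begin{equation}\label{defX}
X_t=W_t+\int_0^t\kappa_s(y_s)\,dL_s .
\end{equation}
Indeed, if $u_t(y)=\mathsf u(t,X_t,y)$, then $\psi=D_x\mathsf u$, and the coefficient of $dL_t$ in It\^o's formula for $u_t(y_t)$ is $\gamma\cdot Du+\kappa\cdot\psi$. Integration by parts in \eqref{BSPDE} singles out the conormal value
\begin{equation}\label{defhk}
\hk:=\frac{\sigma^\top\nu}{a},\qquad\text{where }a:=\nu\cdot\alpha\nu .
\end{equation}
It vanishes exactly where the noise $\sigma\,dW$ is tangent to the boundary.

For a deterministic parabolic equation, every smooth oblique condition admits both strong solutions and weak solutions with square integrable boundary data. Much less is available for BSPDEs. Bayraktar and Qiu \cite{BQ} construct strong solutions for $\kappa=0$ on an interval. They point out that the energy method for weak solutions breaks down because $\psi$ has no trace. In their control problem $g$ must be an It\^o process and $\sigma$ must vanish at the barriers. Elliott, Qiu and Wei \cite{EQW}, whose paper is our starting point, treat $\kappa=0$ and $g=0$ on a half-line with a general $\sigma$, and solve a liquidation problem with a singular terminal value. They too work with strong solutions only, and they single out the integral of the boundary gradient against $dL$ as a delicate point \cite[Remark 3.1]{EQW}. It is natural to ask whether these restrictions come from the methods and, more generally, which of the problems \eqref{BSPDE} are well posed.

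We show that the boundary condition is rigid. Suppose that the equation is superparabolic, and that the coefficients are smooth in $y$ with bounded derivatives and are continuous in $t$.
\begin{enumerate}[(a)]
\item If for $g=0$ the solution is bounded in $L^2$ by the data, then $\kappa\in\{0,\hk\}$ at every boundary point. The converse holds when $\hk$ has no zeros.
\item Maximal $L^2$-regularity holds only for $\kappa\equiv0$, and stability under $L^2$ boundary data only for $\kappa\equiv\hk$. Thus the two halves of the deterministic theory belong to different problems, unless the noise is tangent.
\item If $\kappa$ is bounded away from $0$ and $\hk$, the boundary condition is lost under limits, even when the data converge with any prescribed number of derivatives and moments.
\item On $\{\hk\ne0\}$, the measure $dL$ is carried by a Lebesgue null set of times that is read off from $W$ alone, although $y$ is also driven by a nondegenerate independent noise. Moreover, the law of $X$ can be absolutely continuous with respect to Wiener measure only if $\kappa\in\{0,\hk\}$ $dL$-almost everywhere.
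\end{enumerate}
For example, on the half-line of \cite{EQW}, with $\sigma\not\equiv0$ at the barrier, the condition $\alpha Du+\lambda\sigma\psi=0$ is stable for $\lambda=0$ and $\lambda=1$ and for no other real $\lambda$.

The existence results below rest on known ideas. For $\kappa=\hk$ we apply the variational theory of \cite{DM,Zhou}. For $\kappa=0$ we extend the one-dimensional estimate of \cite{BQ,EQW}, which uses the Dirichlet condition satisfied by $Du$, to oblique fields in any dimension; a multidimensional extension is anticipated in \cite{BQ}. The main contributions are the necessity statements and (d). Their proofs use the Dirichlet theory of Du and Tang \cite{DT} and a rapidly oscillating Ornstein--Uhlenbeck process. Taken as a boundary value, this process generates a thin layer that changes the trace of $\psi$ while, in the limit, leaving the solution and its conormal flux unchanged. Evaluated at the times of reflection, the same process has asymptotic mean $\sqrt a\,(\kappa-\hk)$.

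Both admissible values have forward counterparts. On a half-line, the equation for the conditional law of a reflected diffusion, studied with elastic killing by Hambly, Meier and S{\o}jmark \cite{HMS}, is formally adjoint to the case $\kappa=0$. The Neumann problem of Kim and Ryu \cite{KR} is formally adjoint to the case $\kappa=\hk$. That transversal noise damages boundary regularity is known from Krylov \cite{Krylov} and Ledger \cite{Ledger}. The closest precedent for (d) is the work of Burdzy and Nualart \cite{BN} on Brownian motion reflected on an independent Brownian path and on the support of the associated parabolic measure. Singular behaviour of this kind in that constant coefficient model goes back to them. The special role of $\hk$ for constant coefficients is the content of Pitman's theorem \cite{Pitman} and of the Brownian Burke theorem \cite{HW,OY}; see \cite{MO} for a rigidity of the same factor with respect to the Markov property. We know of no earlier classification of the boundary conditions in \eqref{BSPDE}.

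Section 2 fixes the setting and states the results. Section 3 solves the two admissible problems. Section 4 constructs the boundary layers and excludes the other problems, and Section 5 treats the local time. Two quoted solvability theorems are stated in the appendix.

\section{Preliminaries and main results}

We write $H^k=W^{k,2}(\cD)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\cD)$. The norm of $L^2(\pD)$ is $\|\cdot\|_\partial$. If $n=1$, then $\pD$ carries the counting measure and $H^k(\pD)=L^2(\pD)$. We shall often use the trace inequality
\begin{equation}\label{trace}
\|v\|_\partial^2\le C\|v\|\,\|v\|_{H^1}.
\end{equation}
For a Hilbert space $\bH$, let $\sL^p(s,T;\bH)$ be the $L^p$ space of $\sP$-measurable $\bH$-valued processes on $[s,T]$. Let $\sS^p(s,T;\bH)$ be the space of continuous $(\sF_t)$-adapted processes with $E\sup_t\|u_t\|_\bH^p<\infty$. The interval is omitted when it is $[0,T]$, and the same symbols serve for vector-valued functions. Stopping times are $(\sF_t)$-stopping times bounded by $T$. Set
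\begin{gather*}
\cH^k[s,T]=\big(\sS^2(s,T;H^k)\cap\sL^2(s,T;H^{k+1})\big)\times\sL^2(s,T;H^k),\qquad k=0,1,\\
\bX^{p,k}=\sL^p(H^k(\pD)),\quad p\in[2,\infty),\ k=0,1,\dots,\qquad\quad \nn{F}=\|F\|_{\sL^2(L^2)}.
\end{gather*}

\begin{ass}\label{ass}
\begin{enumerate}[$(\cA1)$]
\item The coefficients $\beta,\sigma,\bar\sigma$ (on $\bar\cD$) and $\kappa$ (on $\pD$) are $\sP$-measurable and smooth in $y$. They and each of their derivatives in $y$ are bounded uniformly in $(\omega,t,y)$.
\item (Superparabolicity) $\bar\sigma\bar\sigma^\top\ge\delta I$ for a constant $\delta>0$.
\item Almost surely, $\sigma,\bar\sigma$ and $\kappa$ are continuous in $(t,y)$.
\end{enumerate}
\end{ass}
Conditions $(\cA1)$ and $(\cA2)$ are always in force. Condition $(\cA3)$ is assumed only where it is mentioned.

Fix $\rho\in C^\infty(\bar\cD)$, positive in $\cD$ and constant outside a bounded set, such that $\rho=\dist(\cdot,\pD)$ on $\{\rho\le2r_0\}$ for some $r_0\in(0,1]$ and $\rho=0$ on $\pD$. We take $r_0$ so small that $r_0|\cL\rho|\le\delta/8$. Extend $\nu$ as $D\rho$ and $a$ as $\nu\cdot\alpha\nu$; then $a\ge\delta/2$ on $\{\rho\le2r_0\}$. Put
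\[
\Gamma=\gamma\cdot D,\qquad V_i=D_i-\nu^i\Gamma\quad(i=1,\dots,n).
\]
The fields $V_i$ are tangent to $\pD$ and span its tangent spaces. For a function $\phi$ on $\pD$, let $\cR\phi$ be its extension that is constant along the flow lines of $\gamma$ in a collar, multiplied by a fixed cutoff equal to $1$ near $\pD$. Then $\cR:H^k(\pD)\to H^k$ is bounded and $\Gamma\cR\phi=0$ near $\pD$.

Let $b=a\gamma-\alpha\nu$ and $\tilde\alpha^{ij}=\alpha^{ij}+\nu^ib^j-b^i\nu^j$. The symmetric part of $\tilde\alpha$ is $\alpha$. On $\pD$ we have $b\cdot\nu=0$, and hence $\nu^i\tilde\alpha^{ij}=a\gamma^j$. With
\[
\cE(u,\psi;\phi)=\langle\tilde\alpha^{ij}D_ju+\sigma^{il}\psi^l,D_i\phi\rangle
+\langle(D_i\tilde\alpha^{ij}-\beta^j)D_ju+(D_i\sigma^{il})\psi^l,\phi\rangle,
\]
Green's formula for $u\in H^2$ and $\psi,\phi\in H^1$ reads
\begin{equation}\label{green}
\langle\cL u+\cM\psi,\phi\rangle=-\cE(u,\psi;\phi)-\int_{\pD}a\,(\Gamma u+\hk\cdot\psi)\,\phi\,dS .
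\end{equation}

\begin{defn}
A pair $U=(u,\psi)\in\cH^1[s,T]$ is a \emph{strong pair} if the first line of \eqref{BSPDE} holds in $L^2$ for some $f\in\sL^2(s,T;L^2)$. We then write
\[
f[U]=f,\qquad \cB_\kappa U=(\Gamma u+\kappa\cdot\psi)|_{\pD},
\]
and call $U$ a \emph{strong solution} on $[s,T]$ with data $(f,g,G)=(f[U],\cB_\kappa U,u_T)$. For $\kappa=\hk$, a \emph{weak solution} is a pair $(u,\psi)\in\cH^0[s,T]$ such that $u_T=G$ and, for every $\phi\in H^1$,
\begin{equation}\label{weak}
d\langle u_t,\phi\rangle=\Big[\cE(u_t,\psi_t;\phi)-\langle f_t,\phi\rangle+\int_{\pD}a\,g_t\phi\,dS\Big]dt+\langle\psi_t,\phi\rangle\,dW_t .
\end{equation}
\end{defn}
By \eqref{green}, every strong pair satisfies \eqref{weak} with $g=\cB_{\hk}U$.

\begin{defn}
Put $\mathsf D_s=E\big[\|G\|_{H^1}^2+\int_s^T\|f_t\|^2dt\big]$. Problem \eqref{BSPDE} has property (R), (I) or (S) if the corresponding inequality holds, with one constant $C$, for all $s\in[0,T)$ and all strong solutions on $[s,T]$ of the kind indicated:
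\begin{align}
\|(u,\psi)\|_{\cH^1[s,T]}^2&\le C\,\mathsf D_s&&\text{if }g=0;\tag{R}\\
E\|u_s\|^2&\le C\,\mathsf D_s+CE\int_s^T\|g_t\|_\partial^2\,dt&&\text{for arbitrary }g;\tag{I}\\
E\|u_s\|^2&\le C\,\mathsf D_s&&\text{if }g=0.\tag{S}
\end{align}
\end{defn}
Each of (R) and (I) implies (S). Our first theorem is the classification.

\begin{thm}\label{main}
Let $(\cA1)$--$(\cA3)$ hold.
\begin{enumerate}[(i)]
\item (Maximal regularity). Property (R) holds if and only if $\kappa\equiv0$. In that case \eqref{BSPDE} with $g=0$ has a unique strong solution for all $f\in\sL^2(L^2)$ and $G\in L^2(\Omega,\sF_T;H^1)$.
\item (Inhomogeneous data). Property (I) holds if and only if $\kappa\equiv\hk$. In that case \eqref{BSPDE} has a unique weak solution for all $f\in\sL^2(L^2)$, $g\in\bX^{2,0}$ and $G\in L^2(\Omega,\sF_T;L^2)$.
\item (Stability). Property (S) implies that, almost surely,
\begin{equation}\label{dichotomy}
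\kappa_t(y)\in\{0,\hk_t(y)\}\qquad\text{for all }(t,y)\in[0,T]\times\pD .
\end{equation}
Conversely, (S) holds if $\kappa=1_O\hk$ for a fixed open set $O\subset\pD$. In particular, (S) is equivalent to \eqref{dichotomy} if $\hk$ almost surely has no zeros, and also if $\kappa$ and $\hk$ depend on $y$ only.
\end{enumerate}
\end{thm}

When $\kappa$ stays away from the admissible values, the failure is not caused by the choice of norms, and no continuity in time is needed.

\begin{thm}\label{loss}
Let $(\cA1)$ and $(\cA2)$ hold, and suppose that $|\kappa-\hk|\ge c$ for a constant $c>0$. Let $p\in[2,\infty)$ and $k\ge2$. Let $U$ be a strong solution on $[0,T]$ with data $(f,g,G)$, where $g\in\bX^{p,k}$.
\begin{enumerate}[(i)]
\item There are strong solutions $U^j\to U$ in $\cH^0$ with data $(f,g^j,G)$, where $g^j\to0$ in $\bX^{p,k}$.
\item If also $|\kappa|\ge c$, there are strong solutions $U^j\to U$ in $\cH^0$ with data $(f^j,0,G^j)$, where
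\[
\|f^j-f\|_{\sL^p(H^{k-2})}+\|G^j-G\|_{L^p(\Omega;H^k)}\to0 .
\]
\item There is a $U=(u,\psi)$ as above with $f=0$, $G=0$ and $u\ne0$. For this $U$, all the data in (i) and (ii) tend to zero while the solutions have a nonzero limit.
\end{enumerate}
\end{thm}

To state the probabilistic result, define for a continuous path $w:[0,T]\to\bR^d$ with $w_0=0$, and for $R>1$ and $\theta>0$,
\begin{gather*}
Z^R_t[w]=\int_0^tK_R(t-s)\,dw_s,\qquad K_R(x)=\int_1^Re^{-\lambda^2x}\,d\lambda,\\
\cT_\theta[w]=\Big\{t\in[0,T]:\limsup_{j\to\infty}\frac{|Z_t^{e^j}[w]|}{j}\ge\theta\Big\},\qquad \cT[w]=\bigcup_{\theta>0}\cT_\theta[w].
\end{gather*}
The integral is defined pathwise by integration by parts. Since $K_R(x)$ is comparable to $x^{-1/2}$ for $R^{-2}\le x\le1$, $Z^R[w]$ is a regularized half-derivative of $w$, and $\cT[w]$ is its set of thick points. The sets $\cT_\theta[W]$ belong to $\sP$ and depend neither on $\cD$ nor on the coefficients. Finally, let
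\[
\vartheta=|\sigma^\top\nu|/\sqrt{2a}\in[0,1)\qquad\text{on }\pD .
\]
This is the correlation between $W$ and the normal component of the noise.

\begin{thm}\label{localtime}
Let $(\cA1)$--$(\cA3)$ hold, let $(y,L)$ be any $(\bar\sF_t)$-adapted solution of \eqref{RSDE}, and let $X$ be given by \eqref{defX}.
\begin{enumerate}[(i)]
\item (Bias at the times of reflection).
\[
\lim_{R\to\infty}E\int_0^T\Big|\frac{Z^R_t[X]}{\log R}-\big(\sqrt a\,(\kappa-\hk)\big)(t,y_t)\Big|^2dL_t=0 .
\]
\item (Singularity). Let $\vartheta_0\in(0,1)$. Almost surely, the measure $1_{\{\vartheta_t(y_t)\ge\vartheta_0\}}dL_t$ is carried by $\cT_{\sqrt2\vartheta_0}[W]$, and this set has Hausdorff dimension at most $1-\vartheta_0^2/\pi$. Moreover, $\bP(t\in\cT[W])=0$ for every $t$.
\item (Rigidity). There is a set of paths of Wiener measure zero that contains $X$ almost surely on the event
\[
\Big\{\int_0^T1_{\{\kappa_t(y_t)\notin\{0,\hk_t(y_t)\}\}}\,dL_t>0\Big\}.
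\]
\end{enumerate}
\end{thm}

\begin{rmk}
Suppose that for $g=0$ a strong solution exists for all $(f,G)$ and is unique on every $[s,T]$. The closed graph theorem then gives (R). Thus, under $(\cA1)$--$(\cA3)$, existence or uniqueness of strong solutions fails whenever $\kappa\not\equiv0$. For $\kappa=0$ and $|\sigma^\top\nu|\ge c>0$, Theorem \ref{loss} shows that the solution does not depend continuously on $g$ in any of the spaces $\bX^{p,k}$. Hence the regularity of $g$ in time assumed in \cite{BQ} cannot be replaced by moments or by spatial smoothness.
\end{rmk}

\begin{rmk}
We do not claim that \eqref{dichotomy} implies (S) when the set $\{\kappa\ne\hk\}$ varies with $(\omega,t)$ through zeros of $\hk$. For the mixed conditions $\kappa=1_O\hk$ we prove the estimate (S) only. The dimension in Theorem \ref{localtime} is an upper bound.
\end{rmk}

\section{Solvability of the two Neumann problems}

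This section proves the positive assertions of Theorem \ref{main}. By $(\cA1)$ and $(\cA2)$, for all $\xi\in\bR^n$ and $z\in\bR^d$,
\begin{equation}\label{Q}
2\xi\cdot\alpha\xi+2\xi\cdot\sigma z+|z|^2=|\bar\sigma^\top\xi|^2+|\sigma^\top\xi+z|^2\ge c\,(|\xi|^2+|z|^2).
\end{equation}
Consequently,
\begin{equation}\label{coerc0}
2\cE(u,\psi;u)+\|\psi\|^2\ge c\,(\|u\|_{H^1}^2+\|\psi\|^2)-C\|u\|^2 .
\end{equation}
Constants in this section do not depend on the initial time $s$.

\begin{prop}\label{conormal}
For $\kappa=\hk$ and data as in Theorem \ref{main}(ii), there is a unique weak solution on $[s,T]$, and
\[
\|(u,\psi)\|^2_{\cH^0[s,T]}\le CE\Big[\|G\|^2+\int_s^T\big(\|f_t\|^2+\|g_t\|_\partial^2\big)dt\Big].
\]
In particular, (I) holds.
\end{prop}
\begin{proof}
Apply Proposition \ref{A1} with $\bV=H^1$, $\bH=L^2$ and $A(u,\psi)=-\cE(u,\psi;\cdot)$. Coercivity is \eqref{coerc0}, and the boundary integral in \eqref{weak} defines an element of $\bV'$ by \eqref{trace}.
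\end{proof}

The problem with $\kappa=0$ is also variational, but one derivative higher and for an anisotropic inner product.

\begin{thm}\label{neumann}
For $\kappa=0$, $g=0$ and data as in Theorem \ref{main}(i), there is a unique strong solution on $[s,T]$, and (R) holds.
\end{thm}
\begin{proof}
\textbf{Step 1:} For constants $K,K'\ge1$ to be chosen, give $\bH=H^1$ the equivalent inner product
\[
(u,v)_\bH=\sum_i\langle V_iu,V_iv\rangle+K\langle\Gamma u,\Gamma v\rangle+K'\langle u,v\rangle .
\]
The associated positive self-adjoint operator on $L^2$ is
\[
S=\sum_iV_i^\dagger V_i+K\Gamma^\dagger\Gamma+K',
\]
where $\dagger$ denotes the formal adjoint. It is uniformly elliptic, and its conormal derivative is $K\Gamma$ because the $V_i$ are tangential. By elliptic regularity its domain is
\[
\bV=\{u\in H^2:\Gamma u=0\text{ on }\pD\}.
\]
Hence $\bV$ is dense in $\bH$, and $S:\bV\to L^2$ is an isomorphism. In the triple $\bV\subset\bH\subset\bV'$, the space $\bV'$ is therefore $L^2$, with $h\in L^2$ acting by $v\mapsto\langle h,Sv\rangle$. By Proposition \ref{A1}, it suffices to show that, for $u\in\bV$ and $\psi\in H^1$,
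\begin{equation}\label{coerc1}
2\langle\cL u+\cM\psi,Su\rangle-\|\psi\|_\bH^2\le-cN^2+C\|u\|_{H^1}^2,\qquad N:=\|u\|_{H^2}+\|\psi\|_{H^1}.
\end{equation}

\noindent\textbf{Step 2:} Let $V,V'$ be bounded smooth vector fields with bounded derivatives, and let $h,v\in H^1$. If $v\in H^1_0$, or if both fields are tangential, then
\begin{equation}\label{null}
|\langle V'h,Vv\rangle-\langle Vh,V'v\rangle|\le C\|h\|\,\|v\|_{H^1}.
\end{equation}
Indeed, by density we may take $v\in C_c^\infty(\cD)$ in the first case and $v\in C_c^\infty(\bar\cD)$ in the second. The difference then equals $\langle h,(V'^\dagger V-V^\dagger V')v\rangle$, with no boundary term, and the operator in parentheses has order one.

Put $\ell=\|u\|_{H^1}+\|\psi\|$ and $h^i=\alpha^{ij}D_ju+\sigma^{il}\psi^l$. For $V\in\{\Gamma,V_1,\dots,V_n\}$, put $v=Vu$ and
\[
N_V=\|Dv\|+\|V\psi\|,\qquad J_V=2\langle\cL u+\cM\psi,V^\dagger Vu\rangle-\|V\psi\|^2 .
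\]
Then $\|h\|\le C\ell$, and
\[
J_V=-2\langle D_ih^i,Vv\rangle-\|V\psi\|^2+O(\ell N).
\]
Moreover, $Vh^i$ differs from $\alpha^{ij}D_jv+\sigma^{il}V\psi^l$ by a function of norm $O(\ell)$. So \eqref{Q} gives
\[
-2\langle Vh^i,D_iv\rangle-\|V\psi\|^2\le-cN_V^2+C\ell N .
\]
It remains to compare $\langle D_ih^i,Vv\rangle$ with $\langle Vh^i,D_iv\rangle$. If $V=\Gamma$, then $v\in H_0^1$, and the difference is $O(\ell N)$ by \eqref{null}. If $V$ is tangential, write $D_i=V_i+\nu^i\Gamma$. By \eqref{null}, the difference is
\[
\langle\nu^i\Gamma h^i,Vv\rangle-\langle Vh^i,\nu^i\Gamma v\rangle+O(\ell N),
\]
and $\|\Gamma h\|+\|\Gamma v\|\le C(N_\Gamma+\ell)$. Therefore
\begin{equation}\label{JV}
J_\Gamma\le-cN_\Gamma^2+C\ell N,\qquad J_{V_i}\le-cN_{V_i}^2+C(N_\Gamma+\ell)N,
\end{equation}
with constants independent of $K$ and $K'$.

\noindent\textbf{Step 3:} We have $N^2\le C(N_\Gamma^2+\sum_iN_{V_i}^2+\ell^2)$. By \eqref{JV} and Young's inequality, we can fix $K$ so large that
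\[
\sum_iJ_{V_i}+KJ_\Gamma\le-c_1N^2+C_1\ell^2
\]
for some $c_1,C_1>0$. The remaining part of the left side of \eqref{coerc1} is at most $K'(CN\|u\|-\|\psi\|^2)$. Taking $K'\ge2C_1$ and using Young's inequality again proves \eqref{coerc1}.
\end{proof}

\begin{prop}\label{mixed}
If $\kappa=1_O\hk$ for a fixed open set $O\subset\pD$, then (S) holds.
\end{prop}
\begin{proof}
By Theorem \ref{neumann} we may assume $O\ne\emptyset$. The field $\kappa-\hk$ has bounded second derivatives and vanishes on $O$, so $|\kappa-\hk|\le C\dist(\cdot,O)^2$. Take the square of the regularized distance to $\bar O$ \cite[Chapter VI, Theorem 2]{Stein}, restrict it to $\pD$ and extend it by $\cR$. This gives $\chi\in W^{2,\infty}(\cD)$ such that
\[
\Gamma\chi=0,\qquad\chi\kappa=0,\qquad|\kappa-\hk|\le C\chi\qquad\text{on }\pD .
\]
Let $U$ be a strong solution on $[s,T]$ with $g=0$. For $t\ge s$ put $I_t=E\int_t^T(\|u\|_{H^1}^2+\|\psi\|^2)$. The strong pair $\chi U$ satisfies
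\[
\Gamma(\chi u)=0\ \text{ on }\pD,\qquad \|f[\chi U]\|\le C(\|f\|+\|u\|_{H^1}+\|\psi\|).
\]
Since $|\cB_{\hk}U|\le C|\chi\psi|$, Theorem \ref{neumann} yields $E\int_t^T\|\cB_{\hk}U\|_\partial^2\le C(\mathsf D_s+I_t)$. It\^o's formula, \eqref{green} and \eqref{coerc0} give
\[
E\|u_t\|^2+cI_t\le C\,\mathsf D_s+CE\int_t^T\big(\|u\|^2+\|\cB_{\hk}U\|_\partial\|u\|_\partial\big).
\]
By \eqref{trace}, the contribution of the boundary term is at most $\eps(\mathsf D_s+I_t)+C_\eps E\int_t^T\|u\|^2$ for every $\eps>0$. Gronwall's inequality now gives (S).
\end{proof}

The last sentence of Theorem \ref{main}(iii) reduces to this proposition. Assume \eqref{dichotomy}. If $\kappa$ and $\hk$ depend on $y$ only, take $O=\{\kappa\ne0\}$. If $\hk$ has no zeros, then by $(\cA3)$ and connectedness, on each component of $\pD$ either $\kappa=0$ at all times or $\kappa=\hk$ at all times. The alternative is decided at $t=0$, so it is not random.

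\section{Boundary layers and rigidity of the boundary condition}

\subsection{The Dirichlet problem with a thin source}

For $F\in\sL^2(L^2)$, let $\Pi F=(w,\zeta)$ be the strong pair with $f[\Pi F]=F$, $w_T=0$ and $w=0$ on $\pD$. It is provided by Proposition \ref{A2}, and $\zeta=0$ on $\pD$ as well. By \eqref{coerc0} and Gronwall's inequality for $t\mapsto E\|w_{t\vee\tau}\|^2$, solutions of the Dirichlet problem are also unique on $[\tau,T]$ for every stopping time $\tau$. For a word $I=(i_1,\dots,i_k)$ we write $V^I=V_{i_1}\cdots V_{i_k}$ and $|I|=k$.

\begin{lem}\label{weighted}
Let $0<r\le r_0$ and $\rho_r=\rho+r$. If $V^IF\in\sL^2(L^2)$ for $|I|\le k$, then $(w,\zeta)=\Pi F$ satisfies
\[
\|(w,\zeta)\|_{\cH^0}\le C\nn{\rho_rF},\qquad
\|\Gamma w\|_{\bX^{2,k}}^2\le\frac{C_k}{r}\sum_{|I|\le k}\nn{\rho_rV^IF}^2,
\]
with constants independent of $r$ and $F$.
\end{lem}
\begin{proof}
Hardy's inequality gives $\|F\|_{H^{-1}}\le C\|\rho F\|$, so the first bound follows from Proposition \ref{A2}(i). The pair $\rho_r(w,\zeta)$ solves the Dirichlet problem with a source bounded by $|\rho_rF|+C(|w|+|Dw|+|\zeta|)$. Proposition \ref{A2}(ii) therefore gives
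\begin{equation}\label{wH2}
\|(w,\zeta)\|_{\cH^0}+\nn{\rho_rD^2w}+\nn{\rho_rD\zeta}\le C\nn{\rho_rF}.
\end{equation}

We claim that, for $|I|\le k$,
\[
V^I(w,\zeta)=\Pi F_I,\qquad \nn{\rho_rF_I}\le C\sum_{|J|\le|I|}\nn{\rho_rV^JF},
\]
where $F_I=V^IF+[V^I,\cL]w+[V^I,\cM]\zeta$. Suppose this is known for shorter words. The commutator $[V^I,\cL]$ is a sum of operators $QV^J$, where $|J|<|I|$ and $Q$ has order at most two and bounded coefficients. The same holds for $[V^I,\cM]$ with $Q$ of order at most one. The bound on $F_I$ thus follows from \eqref{wH2} applied to the $F_J$. A tangential field maps $H^2\cap H^1_0$ into $H_0^1$, so $V^I(w,\zeta)$ is a weak solution of the Dirichlet problem with source $F_I$. By uniqueness it equals $\Pi F_I$. This proves the claim.

Since $\rho_r\ge r$, \eqref{trace} and \eqref{wH2} give
\[
E\int_0^T\|DV^Iw\|_\partial^2\,dt\le Cr^{-1}\nn{\rho_rF_I}^2 .
\]
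Finally, $V^I\Gamma w$ is a sum of first order operators applied to $V^Jw$ with $|J|\le|I|$, and the $V_i$ span the tangent spaces of $\pD$. This gives the second bound.
\end{proof}

\begin{lem}\label{thin}
Let $0<r\le r_0$. Suppose that $|V^IF|\le C_Ir^{-1}1_{\{\rho\le r\}}$ for every word $I$, including the empty one. Then $(w,\zeta)=\Pi F$ satisfies
\[
\|(w,\zeta)\|_{\cH^0}^2\le Cr,\qquad \|\Gamma w\|_{\bX^{p,k}}\le C_{p,k},\qquad E\|w_\tau\|_{H^1}^2\le C
\]
for all $p,k$ and all stopping times $\tau$. The constants depend on the $C_I$ but not on $r$.
\end{lem}
\begin{proof}
\textbf{Step 1:} We have $\nn{\rho_rV^IF}^2\le Cr$. Lemma \ref{weighted} gives the first bound, and the second one for $p=2$.

\noindent\textbf{Step 2:} Let $\varphi(x)=x-x^2/4$ on $[0,2]$ and $\varphi(x)=1$ for $x\ge2$. Put $\bar w=Mr\varphi(\rho/r)$. On $\{\rho<2r\}$,
\[
\cL\bar w=M\Big(\varphi'(\rho/r)\cL\rho-\frac a{2r}\Big)\le-\frac{M\delta}{8r},
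\]
and $\cL\bar w=0$ almost everywhere outside this set. So $\cL\bar w+|F|\le0$ for some $M$ independent of $r$. The function $v=(w-\bar w)^+$ lies in $H_0^1$. It\^o's formula, an integration by parts and \eqref{Q} give
\[
E\|v_t\|^2\le E\int_t^T\Big(2\langle v,\cL(w-\bar w)+\cM\zeta\rangle-\|1_{\{v>0\}}\zeta\|^2\Big)\le CE\int_t^T\|v\|^2 .
\]
Hence $v=0$. The same argument applies to $-w$, so $|w|\le M\rho$, and $|Dw|\le M$ on $\pD$. For even $p$, the second bound now follows from Step 1 and the interpolation inequality
\[
\|h\|_{H^k(\pD)}^p\le C\|h\|_\partial^{p-2}\|h\|_{H^{kp/2}(\pD)}^2 .
\]
H\"older's inequality gives the remaining $p$.

\noindent\textbf{Step 3:} Put $\lambda_t=(1-(t-\tau)/r)^+$. On $[\tau,T]$, the pair $\lambda(w,\zeta)$ solves the Dirichlet problem with source $\tilde F=1_{(\tau,\tau+r]}(\lambda F+w/r)$. It therefore coincides there with $\Pi\tilde F$. Since $\|F_t\|^2\le C/r$,
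\[
E\|w_\tau\|_{H^1}^2\le C\nn{\tilde F}^2\le C+Cr^{-1}E\sup_t\|w_t\|^2\le C.\qedhere
\]
\end{proof}

\subsection{Small solutions with a prescribed trace of $\psi$}

Call a field $z$ \emph{elementary} if $z_t(y)=1_Ah(t)\phi(y)\mathbf e$, where $A\in\sF_s$ and $h\in C_c^1((s,T))$ for some $s<T$, $\phi\in C^\infty(\pD)$, and $\mathbf e\in\bR^d$ is a unit vector. The elementary fields span a dense subspace of the $\bR^d$-valued space $\bX^{p,k}$.

\begin{prop}\label{layer}
For every elementary $z$ there are strong pairs $U^r=(u^r,\psi^r)$, $0<r\le r_0$, with $f[U^r]=0$ and $u^r_T=0$, which have the following properties as $r\to0$. First, $U^r\to0$ in $\cH^0$. Second, for all $p,k$ and every stopping time $\tau$,
\[
u_\tau^r\rightharpoonup0\ \text{ in }L^2(\Omega;H^1),\qquad
\cB_{\hk}U^r\rightharpoonup0\ \text{ in }\bX^{p,k},\qquad
\psi^r|_{\pD}\rightharpoonup z\ \text{ in }\bX^{p,k},
\]
and these three families are bounded.
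\end{prop}
\begin{proof}
\textbf{Step 1:} Let $\xi=\xi^r$ solve
\[
d\xi_t=-r^{-2}\xi_t\,dt+r^{-1}\mathbf e\cdot dW_t,\qquad\xi_0=0,
\]
and put $q^r=(1+\xi^2)^{-1}$. By It\^o's formula,
\[
d(r\arctan\xi_t)=q^r_t\,\mathbf e\cdot dW_t-r^{-1}\xi_t\big(q_t^r+(q^r_t)^2\big)dt,
\]
and the drift is bounded by $1/r$. For $t'<t$, the variable $\xi_t$ is the sum of $e^{-(t-t')/r^2}\xi_{t'}$ and a centred Gaussian variable that is independent of $\sF_{t'}$ and whose variance tends to $1/2$. Hence $E[q^r_t|\sF_{t'}]\to c_0$ in $L^1$, for an absolute constant $c_0>0$. Testing against predictable rectangles, we obtain
\begin{equation}\label{qweak}
q^r\to c_0\qquad\text{weakly$^*$ in }L^\infty(\Omega\times[0,T],\sP).
\end{equation}

Fix $\eta\in C_c^\infty((-1,1))$ equal to $1$ near $0$, and define the strong pair
\[
\bar U^r=(\bar u^r,\bar\psi^r)=c_0^{-1}\,\big(r\arctan\xi_t,\ q^r_t\mathbf e\big)\;1_Ah(t)\,\cR\phi(y)\,\eta(\rho(y)/r).
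\]
It satisfies $\|\bar U^r\|_{\cH^0}^2\le Cr$ and $\|\bar u_t^r\|_{H^1}^2\le Cr$. Also $\bar u^r_T=0$, and $\Gamma\bar u^r=0$ on $\pD$.

The source $F=f[\bar U^r]$ is a finite sum of terms $r^{-1}c_t(y)\eta_1(\rho/r)$. Here $\eta_1\in C_c^\infty((-1,1))$, and $c_t(y)$ and its derivatives in $y$ are bounded uniformly in $(r,\omega,t,y)$. Sums of this form are preserved by the $V_i$, because $V_i\rho/\rho$ is smooth and
\[
V_i\big[\eta_1(\rho/r)\big]=\frac{V_i\rho}{\rho}\cdot\frac\rho r\,\eta_1'\Big(\frac\rho r\Big).
\]
So Lemma \ref{thin} applies to $F$.

\noindent\textbf{Step 2:} Put $U^r=\bar U^r-\Pi F$. Then $f[U^r]=0$, $u_T^r=0$ and $\|U^r\|^2_{\cH^0}\le Cr$. The variables $u^r_\tau$ are bounded in $L^2(\Omega;H^1)$ and tend to zero in $L^2(\Omega;L^2)$, so they tend to zero weakly in the former space. On the boundary, $\psi^r=c_0^{-1}q^rz$, which is bounded and converges weakly to $z$ by \eqref{qweak}.

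By Lemma \ref{thin}, $\cB_{\hk}U^r$ is bounded in the reflexive space $\bX^{p,k}$. Let $t_1<t_2$, $A'\in\sF_{t_1}$ and $\phi'\in C_c^\infty(\bar\cD)$. By \eqref{weak},
\[
E\Big[1_{A'}\int_{t_1}^{t_2}\!\!\int_{\pD}a\,(\cB_{\hk}U^r)\,\phi'\,dS\,dt\Big]
=E\Big[1_{A'}\Big(\langle u^r_{t_2}-u^r_{t_1},\phi'\rangle-\int_{t_1}^{t_2}\cE(u^r,\psi^r;\phi')\,dt\Big)\Big].
\]
The right side tends to zero because $U^r\to0$ in $\cH^0$. Since $a>0$ on $\pD$, every weak limit point of $\cB_{\hk}U^r$ is zero.
\end{proof}

\begin{cor}\label{corrector}
Let $z\in\bX^{p,k}$ be $\bR^d$-valued and let $\tau$ be a stopping time. There are strong pairs $U^j=(u^j,\psi^j)$ with $f[U^j]=0$ and $u^j_T=0$ such that
\[
\|U^j\|_{\cH^0}+\|u^j_\tau\|_{L^2(\Omega;H^1)}+\|\cB_\kappa U^j-(\kappa-\hk)\cdot z\|_{\bX^{p,k}}\to0 .
\]
\end{cor}
\begin{proof}
Consider the triples $(U,u_\tau,\cB_\kappa U)$, where $U$ is a strong pair with $f[U]=0$, $u_T=0$ and $\cB_\kappa U\in\bX^{p,k}$. They form a linear subspace of $\cH^0\times L^2(\Omega;H^1)\times\bX^{p,k}$, whose norm closure is weakly closed. Since
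\[
\cB_\kappa U=\cB_{\hk}U+(\kappa-\hk)\cdot\psi|_{\pD},
\]
Proposition \ref{layer} shows that this closure contains $(0,0,(\kappa-\hk)\cdot z)$ for elementary $z$. By linearity and density, it does so for all $z$.
\end{proof}

Thus, where $\kappa\ne\hk$, boundary data can be cancelled approximately. Where $\kappa\ne0$, a small remainder can be cancelled exactly, as follows. Let $O\subset\pD$ be open and suppose that $|\kappa|\ge c>0$ on $(s,\tau]\times O$. Let $e\in\bX^{p,k}$, with $k\ge2$, vanish outside the product of $(s,\tau]$ and a compact subset of $O$. Put
\[
\cK e=\Big(\int_0^\cdot\zeta\,dW,\ \zeta\Big),\qquad\zeta=\cR\big(e\,\kappa/|\kappa|^2\big).
\]
Since $\Gamma\cR=0$ on $\pD$, and by the Burkholder--Davis--Gundy inequality in $H^k$,
\begin{equation}\label{K}
\cB_\kappa\cK e=e,\qquad
\|\cK e\|_{\sS^p(H^k)\times\sL^p(H^k)}+\|f[\cK e]\|_{\sL^p(H^{k-2})}\le C\|e\|_{\bX^{p,k}} .
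\end{equation}

\begin{proof}[Proof of Theorem \ref{loss}]
For (i), add to $U$ the pairs of Corollary \ref{corrector} for $z=-g\,(\kappa-\hk)/|\kappa-\hk|^2$. For (ii), subtract $\cK g^j$ from the solutions in (i), and use \eqref{K} with $O=\pD$, $s=0$ and $\tau=T$. For (iii), take $\bar U=((T-t)\eta(\rho/r_0),0)$ and $U=\bar U-\Pi f[\bar U]$. Then $u_t=T-t$ on $\pD$, and $\cB_\kappa U\in\bX^{p,k}$ by Lemma \ref{thin} with $r=r_0$.
\end{proof}

\subsection{Necessity in Theorem \ref{main}}

We now have information on $\kappa$ only in a small random region, so the construction has to be localized. The next lemma continues a solution beyond a stopping time, whatever $\kappa$ does afterwards.

\begin{lem}\label{glue}
Let $\tau\ge s$ be a stopping time and $U$ a strong pair such that $e:=1_{(s,\tau]}\cB_\kappa U\in\bX^{2,2}$. Put
\[
\Theta(U)=\|u_\tau\|_{L^2(\Omega;H^1)}+\|e\|_{\bX^{2,2}} .
\]
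There is a strong solution $\tilde U$ on $[s,T]$, with data $(\tilde f,\tilde g,\tilde G)$, such that
\[
\|\tilde U-U\|_{\cH^1[s,\tau]}+\nn{1_{(s,T]}\tilde f-1_{(s,\tau]}f[U]}
+\|1_{(s,T]}\tilde g\|_{\bX^{2,0}}+\|\tilde G\|_{L^2(\Omega;H^1)}\le C\,\Theta(U).
\]
If $\kappa$ and $e$ satisfy the conditions stated before \eqref{K}, one can take $\tilde g=0$.
\end{lem}
\begin{proof}
On $[s,\tau]$ take $\tilde U=U$, or $\tilde U=U-\cK e$ in the second case. For $t>\tau$ put
\[
\tilde U_t=\big(e^{-(t-\tau)S}\tilde u_\tau,\ 0\big),
\]
with $S$ from the proof of Theorem \ref{neumann}. For $t>\tau$ we have $\tilde u_t\in\bV$ and $\tilde\psi_t=0$, so $\tilde g_t=0$. By the spectral theorem,
\[
\sup_{t\ge0}\|e^{-tS}v\|_{H^1}^2+\int_0^\infty\|Se^{-tS}v\|^2dt\le C\|v\|_{H^1}^2,
\]
and $\|Sv\|$ is equivalent to $\|v\|_{H^2}$ on $\bV$. Together with \eqref{K}, this gives the estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
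The positive assertions were proved in Section 3. To prove necessity in (i), (ii) and (iii), put respectively
\[
\mathsf m=|\kappa|,\qquad \mathsf m=|\kappa-\hk|,\qquad \mathsf m=\min\{|\kappa|,|\kappa-\hk|\}.
\]
Assume that the corresponding property (R), (I) or (S) holds, and that $\mathsf m\not\equiv0$ with positive probability. We derive a contradiction.

\noindent\textbf{Step 1:} By $(\cA3)$ and countability, there are $s<T$, $c>0$ and a nonempty open set $O\subset\pD$ such that the stopping time
\[
\tau=\inf\big\{t\ge s:\min_{\bar O}\mathsf m_t\le c\big\}\wedge T
\]
satisfies $\bP(\tau>s+\eps_0)>0$ for some $\eps_0>0$. Note that $\mathsf m\ge c$ on $(s,\tau]\times O$. Choose $\chi\in C_c^\infty(\bar\cD)$ such that $\supp\chi\cap\pD\subset O$, $\Gamma\chi=0$ on $\pD$, and $\chi=1$ near some point of $O$. Choose $\phi\in C_c^\infty(\bar\cD)$ with $\phi|_{\pD}\ne0$ and $\chi=1$ near $\supp\phi$. For every strong pair $U$ with $f[U]=0$,
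\begin{equation}\label{cut}
\cB_\kappa(\chi U)=\chi\,\cB_\kappa U,\qquad |f[\chi U]|\le C\,1_{\supp D\chi}\,(|u|+|Du|+|\psi|).
\end{equation}

\noindent\textbf{Step 2:} Consider case (i). Take $U^r$ from Proposition \ref{layer} for $z=h(t)\phi\,\mathbf e$, where $0\ne h\in C_c^1((s,s+\eps_0))$. Apply Lemma \ref{glue} to $\chi U^r$, with $\tilde g=0$. By \eqref{cut}, $\Theta(\chi U^r)$ and $\nn{f[\chi U^r]}$ are bounded in $r$. So (R) implies that $1_{(s,\tau]}\chi\psi^r$ is bounded in $\sL^2(H^1)$. This field tends to zero in $\sL^2(L^2)$, so by \eqref{trace} its trace tends to zero in $\bX^{2,0}$. But the trace converges weakly to $1_{(s,\tau]}z\ne0$, a contradiction.

\noindent\textbf{Step 3:} Consider cases (ii) and (iii). Let $M_t=\bP(\tau>s+\eps_0\,|\,\sF_t)$ and write $dM_t=\mathsf z_t\,dW_t$. For $0<\eps\le\eps_0$ put
\[
\bar U=(s+\eps-t)^+\,(M_t,\mathsf z_t)\,\phi(y),\qquad U^{(\eps)}=(w,\zeta)=\bar U-\Pi f[\bar U].
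\]
On $\{\tau\le s+\eps_0\}$ we have $M_t=0$ for $t\ge\tau$. Hence $\bar U$ vanishes from time $\tau\wedge(s+\eps)$ on, and by uniqueness so does $U^{(\eps)}$. Moreover, $f[U^{(\eps)}]=0$. By Lemma \ref{weighted} with $r=r_0$, we have $\cB_\kappa U^{(\eps)}\in\bX^{2,2}$, and $\|U^{(\eps)}\|_{\cH^0}\le C$ uniformly in $\eps$.

Let $\chi_1\in C_c^\infty(O)$ equal $1$ on $\supp\chi\cap\pD$. Take the pairs $U^j$ of Corollary \ref{corrector} for $p=k=2$ and
\[
z=-1_{(s,\tau]}\,\chi_1\,\frac{\kappa-\hk}{|\kappa-\hk|^2}\,\cB_\kappa U^{(\eps)} .
\]
By \eqref{cut} and $w_\tau=0$, as $j\to\infty$,
\[
\Theta\big(\chi(U^{(\eps)}+U^j)\big)\to0,\qquad\nn{f[\chi U^j]}\to0 .
\]
Apply Lemma \ref{glue} to $\chi(U^{(\eps)}+U^j)$, with $\tilde g=0$ in case (iii). Use (I), respectively (S), on $[t,T]$, and let $j\to\infty$. Since $w$ vanishes after $\tau$, we obtain
\begin{equation}\label{nobc}
\sup_{t\ge s}E\|\chi w_t\|^2\le CE\int_s^T\|f[\chi U^{(\eps)}]\|^2dt,
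\end{equation}
with $C$ independent of $\eps$. This estimate no longer involves any boundary condition.

\noindent\textbf{Step 4:} We show that \eqref{nobc} fails for small $\eps$. Let $\eta_1,\eta_2\in C_c^\infty(\bar\cD\setminus\supp\phi)$ with $\eta_2=1$ on $\supp\eta_1$. Then $\eta_1w\in H_0^1$. Apply It\^o's formula to $\|\eta_1w\|^2$, integrate by parts and use \eqref{Q}. Since $w$ vanishes after $s+\eps$,
\[
\sup_{t\ge s}E\|\eta_1w_t\|^2+E\int_s^T\big(\|\eta_1Dw\|^2+\|\eta_1\zeta\|^2\big)dt
\le C\eps\sup_{t\ge s}E\|\eta_2w_t\|^2 .
\]
Start with a cutoff equal to $1$ on $\supp D\chi$ and iterate this inequality $N$ times. By \eqref{cut}, the right side of \eqref{nobc} is at most $C_N\eps^N$. By \eqref{trace} and the uniform bound in $\cH^0$,
\[
E\int_s^T\|\chi w_t\|_\partial^2\,dt\le C_N\eps^{N/2}.
\]
On the other hand, $\chi w_t=(s+\eps-t)^+M_t\phi$ on $\pD$. The left side is therefore at least
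\[
\tfrac13\,\eps^3\,\bP(\tau>s+\eps_0)^2\,\|\phi\|_\partial^2 .
\]
Taking $N=7$ and letting $\eps\to0$ gives the contradiction.
\end{proof}

\section{The local time of reflection}

In this section $(\cA3)$ holds and $(y,L)$ solves \eqref{RSDE}. Put $Y_t=\rho(y_t)$. Write $a_t$, $v_t$, $\kappa_t$ and $b_t$ for the values at $(t,y_t)$ of $a$, $\sigma^\top\nu$, $\cR\kappa$ and $\cL\rho$. These processes are bounded, and the first three are continuous. By It\^o's formula,
\[
dY_t=b_t\,dt+dM_t+dL_t,\qquad d\langle M\rangle_t=2a_t\,dt,\qquad d\langle M,W\rangle_t=v_t\,dt,
\]
for a continuous martingale $M$. Set
\[
\lambda_t^\circ=(a_t\vee\tfrac\delta2)^{-1/2},\qquad\mu_t=\kappa_t/\lambda^\circ_t-\lambda^\circ_tv_t .
\]
Then $(\lambda^\circ)^2a=1$ on $\{Y\le2r_0\}$, and $\mu=\sqrt a\,(\kappa-\hk)$ on $\{Y=0\}$. Let $\lambda_*>0$ be a constant lower bound of $\lambda^\circ$. For $0<r\le1$ define
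\[
\xi^r_t=\frac1r\int_0^te^{-(t-s)/r^2}dX_s,\qquad L_t^r=\frac1r\int_0^te^{-\lambda_*Y_s/r}ds .
\]
Thus $d\xi^r=-r^{-2}\xi^rdt+r^{-1}dX$, and
\begin{equation}\label{Zxi}
Z_t^R[X]=\int_{1/R}^1\xi_t^r\,\frac{dr}r .
\end{equation}
On $\{Y>2r_0\}$ the density of $L^r$ is at most $Cr$.

\begin{lem}\label{moments}
For every $N\ge1$, uniformly in $0<r\le q\le1$,
\[
E|L_T|^2+E|L^r_T|^2+\sup_tE|\xi_t^q|^{2N}+E\int_0^T|\xi^q_t|^{2N}\,d(L+L^r)_t\le C_N .
\]
\end{lem}
\begin{proof}
By Skorokhod's lemma,
\[
L_t-L_s\le\sup_{s\le t'\le t}\Big|\int_s^{t'}b+M_{t'}-M_s\Big|.
\]
Hence $\|L_t-L_s\|_{L^{2N}(\Omega)}\le C|t-s|^{1/2}$. Splitting $[0,t]$ into intervals of length $q^2$ gives the bound on $E|\xi_t^q|^{2N}$.

Let $F(x)=(1+|x|^2)^N$, $\lambda=\lambda_*$ and $\Psi=rF(\xi^q)e^{-\lambda Y/r}$. Up to a martingale,
\begin{equation}\label{dPsi}
\begin{aligned}
d\Psi={}&\Big[\lambda^2aF-r\lambda bF+\frac{r^2}{q^2}\Big(\frac12\Delta F-\xi^q\cdot DF\Big)-\frac rq\,\lambda\,v\cdot DF\Big]dL^r\\
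&+\Big[-\lambda F+\frac rq\,\kappa\cdot DF\Big]dL .
\end{aligned}
\end{equation}
For $N=0$ the martingale is $-\lambda\int e^{-\lambda Y/r}dM$, and \eqref{dPsi} shows that $\int_0^Ta\,dL^r$ is bounded in $L^2(\Omega)$. Since $a\ge\delta/2$ on $\{Y\le2r_0\}$, so is $L^r_T$.

For the last term we may assume that $N$ is large. Take $r=q$ first. As $|x|\to\infty$ we have $x\cdot DF\sim2NF$ and $|DF|+|\Delta F|=o(F)$. So both brackets in \eqref{dPsi} are at most $C-cF$. Since $\Psi_T\ge0$ and $\Psi_0\le1$,
\[
E\int_0^TF(\xi^q)\,d(L+L^q)\le C .
\]
Now let $\eps_1>0$ be small. If $r\ge\eps_1q$, then $dL^r\le\eps_1^{-1}dL^q$ and we are done. Let $r<\eps_1q$. Both brackets in \eqref{dPsi} are bounded in absolute value by $CF$, and on $\{Y\le2r_0\}$ the first is at least $cF$. Therefore
\[
E\int_0^TF(\xi^q)\,dL^r\le C\sup_tEF(\xi_t^q)+CE\int_0^TF(\xi^q)\,dL\le C.\qedhere
\]
\end{proof}

\begin{lem}\label{decor}
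The function
\[
\mathsf c(r,q)=E\int_0^T(\xi_t^r-\mu_t)\cdot(\xi^q_t-\mu_t)\,dL_t,\qquad 0<r\le q\le1,
\]
is bounded, and it tends to zero as $r/q\to0$, uniformly in $q$.
\end{lem}
\begin{proof}
Boundedness follows from Lemma \ref{moments}. Fix $\eps>0$. Let $\lambda_t$, $\bar v_t$ and $\bar\mu_t$ be the averages of $\lambda^\circ$, $\lambda^\circ v$ and $\mu$ over $[t-\eps,t]$, the processes being extended as constants to negative times. These averages are adapted, uniformly bounded and Lipschitz in $t$ with constant $C/\eps$. Also $\lambda\ge\lambda_*$. By continuity,
\[
\Delta_\eps:=\sup_t\big(|\lambda-\lambda^\circ|+|\bar v-\lambda^\circ v|+|\bar\mu-\mu|\big)\to0\qquad\text{as }\eps\to0,
\]
boundedly and almost surely. Put
\[
\Phi=r(\xi^r+\bar v)e^{-\lambda Y/r},\qquad H=(\xi^q-\bar\mu)/\lambda,\qquad\Xi=(1+|\xi^r|)(1+|\xi^q|).
\]
With a dot for the time derivative, It\^o's formula gives
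\begin{equation}\label{dPhi}
\begin{aligned}
d\Phi={}&\big[\kappa-\lambda(\xi^r+\bar v)\big]dL
+r^{-1}e^{-\lambda Y/r}\big[(\lambda^2a-1)\xi^r+\lambda^2a\bar v-\lambda v\big]dt\\
&+e^{-\lambda Y/r}\big[r\dot{\bar v}-(\dot\lambda Y+\lambda b)(\xi^r+\bar v)\big]dt
+e^{-\lambda Y/r}\big[dW-\lambda(\xi^r+\bar v)\,dM\big].
\end{aligned}
\end{equation}
The first bracket is $-\lambda(\xi^r-\mu)+O(\Delta_\eps)$. The second is $O(\Delta_\eps)(1+|\xi^r|)$ on $\{Y\le2r_0\}$, and off this set the factor in front of it is $O(r)$. The third term is bounded by $C_\eps r(1+|\xi^r|)\,dL^r$. By Lemma \ref{moments} and the Cauchy--Schwarz inequality,
\[
E\int_0^T\Xi\,d(L+L^r)\le C,\qquad E\Big[\Delta_\eps\int_0^T\Xi\,d(L+L^r)\Big]\le C\|\Delta_\eps\|_{L^4(\Omega)} .
\]
Hence
\begin{equation}\label{HdPhi}
\Big|\mathsf c(r,q)+E\int_0^TH\cdot d\Phi\Big|\le C\|\Delta_\eps\|_{L^4(\Omega)}+C_\eps r .
\end{equation}

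We estimate the integral by parts. The end-point terms satisfy $E|H_t\cdot\Phi_t|\le Cr$. Up to a martingale, $\Phi\cdot dH$ is bounded by
\[
\Xi\,\Big[\Big(\frac{Cr^2}{q^2}+C_\eps r^2\Big)dL^r+\frac{Cr}q\,dL\Big].
\]
The covariation of $H$ and $\Phi$ is bounded by $C(r/q)\,\Xi\,dL^r$. With \eqref{HdPhi}, this gives
\[
|\mathsf c(r,q)|\le C\|\Delta_\eps\|_{L^4(\Omega)}+C_\eps\,r/q .
\]
Let $r/q\to0$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{localtime}]
\textbf{Step 1:} By \eqref{Zxi}, the expectation in (i) equals
\[
\frac2{(\log R)^2}\iint_{1/R\le r\le q\le1}\mathsf c(r,q)\,\frac{dr}r\frac{dq}q .
\]
This tends to zero by Lemma \ref{decor}, which proves (i). Passing to an almost everywhere convergent subsequence of $R=e^j$, we get
\begin{equation}\label{limsup}
\limsup_{j\to\infty}\frac{|Z_t^{e^j}[X]|}j\ge|\mu_t|\qquad\text{for $dL$-a.e. }t,\text{ a.s.}
\end{equation}

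\noindent\textbf{Step 2:} Equation \eqref{RSDE} does not involve $\kappa$, so we may apply \eqref{limsup} with $\kappa=0$. Then $X=W$, and $|\mu|=\sqrt2\,\vartheta$ on the boundary. This gives the first assertion of (ii).

For the dimension we use the usual first moment argument for thick points (compare \cite{HMP}). The coordinates of $Z^R_t[W]$ are independent centred Gaussian variables of variance at most
\[
\int_0^\infty K_R(x)^2dx=\int_1^R\!\!\int_1^R\frac{d\lambda\,d\lambda'}{\lambda^2+\lambda'^2}\le\frac\pi2\log R .
\]
Also $\|\xi_t^r-\xi_s^r\|_{L^2(\Omega)}\le C|t-s|^{1/2}/r$, so \eqref{Zxi} gives $E|Z_t^R-Z_s^R|^2\le CR^2|t-s|$. Let $I\subset[0,T]$ be an interval of length at most $R^{-2}$, with $R\ge e$. Dudley's bound yields $E\sup_I|Z^R|\le C\sqrt{\log R}$. By the Borell--TIS inequality, for $0<\theta'<\theta$,
\begin{equation}\label{tail}
\bP\Big(\sup_{t\in I}|Z_t^R[W]|\ge\theta'\log R\Big)\le R^{-\theta'^2/\pi+o(1)}\qquad\text{as }R\to\infty,
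\end{equation}
uniformly in $I$.

For $R=e^j$, divide $[0,T]$ into $\lceil TR^2\rceil$ equal intervals and keep those for which the event in \eqref{tail} occurs. For every $j_0$, the intervals kept at the stages $j\ge j_0$ cover $\cT_\theta[W]$. The expected sum of the $x$-th powers of their lengths is finite whenever $x>(1-\theta'^2/(2\pi))^+$. Hence
\[
\dim\cT_\theta[W]\le\big(1-\theta^2/(2\pi)\big)^+\qquad\text{a.s.}
\]
Now take $\theta=\sqrt2\vartheta_0$. Finally, \eqref{tail} and the Borel--Cantelli lemma give $\bP(t\in\cT[W])=0$ for each $t$. This proves (ii).

\noindent\textbf{Step 3:} Return to a general $\kappa$. The set $\{t:Y_t=0\}$ is Lebesgue null, because its expected measure is at most $rEL_T^r\le Cr$. If $Y_t>0$, then $X-W$ is constant near $t$. Since $K_R(x)\le x^{-1/2}$, the difference $Z_t^R[X]-Z_t^R[W]$ is then bounded in $R$. By (ii), $\cT[X]$ is therefore Lebesgue null. It is predictable, so
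\begin{equation}\label{detect}
\int_0^\cdot1_{\cT[X]}\,dX=\int_0^\cdot1_{\cT[X]}\,\kappa\,dL .
\end{equation}
By \eqref{limsup}, the total variation of the right side is at least $\int_0^T1_{\{\kappa\ne\hk\}}|\kappa|\,dL$. So the process \eqref{detect} is not identically zero on the event in (iii).

The canonical process $w$ is a semimartingale under the law of $X$ and under Wiener measure, and hence under their average. The integral $\int1_{\cT[w]}\,dw$ computed under the average is a version of the integral under each of the two laws, and its value at $w=X$ is \eqref{detect}; see \cite[Chapter II]{Protter}. Under Wiener measure this integral vanishes identically, since $\cT[w]$ is Lebesgue null. The set of paths for which it is not identically zero is the set required in (iii).
\end{proof}

\begin{rmk}
Suppose that $\hk$ has no zeros. The $\sP$-measurable process $g=1_{\cT[W]}$ satisfies $g_t=0$ almost surely for each $t$, and yet $\int_0^Tg_t\,dL_t=L_T$. In particular, the dual $(\sF_t)$-predictable projection of $L$ is singular with respect to $dt$. A cost of intervention $\int g\,dL$, as in \cite{BQ}, is thus not determined by the $d\bP\otimes dt$ class of $g$. Likewise, a passage to the limit under $dL$, as in \cite[Remark 3.1]{EQW}, needs more than boundedness and convergence at each fixed time. We do not claim that the representation formula stated there is false.
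\end{rmk}

For constant coefficients, the necessary condition in Theorem \ref{localtime}(iii) is also sufficient. The sufficiency is the Brownian Burke theorem \cite{HW,OY}, whose short proof we recall.

\begin{cor}
Let $\cD=(0,\infty)$, let $\beta,\sigma,\bar\sigma,\kappa$ be constant with $\bar\sigma\ne0$, and let $y_0$ have a density. The law of $W+\kappa L$ on $C([0,T];\bR^d)$ is absolutely continuous with respect to Wiener measure if and only if $\kappa\in\{0,\hk\}$, that is, if and only if \eqref{BSPDE} has property (S).
\end{cor}
\begin{proof}
Since $\bP(L_T>0)>0$, necessity follows from Theorem \ref{localtime}(iii). The case $\kappa=0$ is trivial. Put $A_t=\beta t+\sigma W_t+\bar\sigma B_t$. The process $W^\perp=W-\frac12\hk A$ is independent of $(y_0,A)$, and $L$ is a function of $(y_0,A)$. Since
\[
W+\hk L=W^\perp+\tfrac12\hk\,(A+2L),
\]
it suffices to show that the law of the Pitman transform $A+2L$ is absolutely continuous with respect to that of $A$. By Girsanov's theorem and the assumption on $y_0$, we may assume that $\beta<0$ and that $y_0$ has the stationary exponential law. Then $y$ is reversible, and $L$ is a constant multiple of its occupation density at $0$. The driving path of $(y_{T-t})_t$ is therefore
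\[
y_{T-t}-y_T-(L_T-L_{T-t})=(A+2L)_{T-t}-(A+2L)_T,
\]
and it has the law of $A$. So $A+2L$ is a Brownian motion with the variance of $A$ and drift $-\beta$. The equivalence with (S) is Theorem \ref{main}(iii).
\end{proof}

\begin{appendix}
\section{Two solvability theorems for backward equations}

The first result is the variational theorem for backward evolution equations; see \cite[Proposition 3.2]{DM} and \cite{Zhou}.

\begin{prop}\label{A1}
Let $\bV\subset\bH\subset\bV'$ be a Gelfand triple of separable Hilbert spaces. Let $A_t:\bV\times\bH^d\to\bV'$ be $\sP$-measurable, uniformly bounded linear operators such that, for some $c,C>0$,
\[
2\,{}_{\bV'}\langle A_t(v,z),v\rangle_{\bV}-\|z\|_\bH^2\le-c\|v\|_\bV^2+C\|v\|_\bH^2\qquad\text{for all }(v,z)\in\bV\times\bH^d .
\]
For $F\in\sL^2(s,T;\bV')$ and $G\in L^2(\Omega,\sF_T;\bH)$, the equation
\[
-du=(A(u,\psi)+F)\,dt-\psi\,dW,\qquad u_T=G,
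\]
has a unique solution with $u\in\sS^2(s,T;\bH)\cap\sL^2(s,T;\bV)$ and $\psi\in\sL^2(s,T;\bH^d)$. Its norm in these spaces is at most a constant, independent of $s$, times the norm of $(F,G)$.
\end{prop}
Writing $A(v,z)=A^0v+A^1z$ and taking $z=(A^1)^*v$ gives the coercivity condition in its customary form.

The second result is \cite[Lemma 2.3 and Theorem 3.1]{DT}, specialized to our domain and coefficients. It concerns the Dirichlet problem
\begin{equation}\label{Dir}
-dw=(\cL w+\cM\zeta+F)\,dt-\zeta\,dW,\qquad w|_{\pD}=0,\qquad w_T=0 .
\end{equation}

\begin{prop}\label{A2}
Let $(\cA1)$ and $(\cA2)$ hold.
\begin{enumerate}[(i)]
\item For $F\in\sL^2(H^{-1})$, problem \eqref{Dir} has a unique solution $(w,\zeta)\in\sL^2(H_0^1)\times\sL^2(L^2)$ in the sense of distributions, and $\|(w,\zeta)\|_{\cH^0}\le C\|F\|_{\sL^2(H^{-1})}$.
\item If $F\in\sL^2(L^2)$, then $w\in\sL^2(H^2\cap H_0^1)$, $\zeta\in\sL^2(H^1_0)$ and $\|(w,\zeta)\|_{\cH^1}\le C\nn{F}$.
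\end{enumerate}
\end{prop}
In (ii), the continuity of $w$ in $H^1$ follows from It\^o's formula in the triple $H^2\cap H_0^1\subset H_0^1\subset L^2$ \cite[Lemma 2.1]{DT}.
\end{appendix}

\end{document}
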